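# THE COST OF REMOVING SELECTION BIAS AMONG INFORMATIVE PREDICTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The QUEST algorithm of Loh and Shih is designed to select uninformative predictors about equally often, whatever their numbers of splits. We show that, in the worst case, no algorithm can extend this property cheaply to informative predictors. Consider one node with two equally likely classes, $n$ cases per class, and $K$ categorical predictors with at most $M$ values. Let the selection probabilities of tied predictors differ by at most $\eta\le 1/18$, put $r=\min(K,\eta^{-1/2})$, and assume $M\ge r\log(K/\eta)$. For the misclassification criterion, the minimax regret is $\min\{1,(r^dM/n)^{1/2}\}$ to within a factor of order $(\log M)^2$. Here $d=0$ if only uninformative predictors count as tied, $d=1$ if predictors that differ only by subdivision of categories do, and $d=2$ if all predictors with equally good best splits do. Related bounds are proved for the Gini index. Up to logarithms, the factor $r^2$ in sample size is already needed for predictors with three values.

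*Key words and phrases:* Classification trees, minimax regret, moment matching, variable selection bias.

## 1. Introduction

A classification tree is interpreted through the variables on which it splits. The interpretation is sound only if a variable is selected for what it says about the class, and not for the number of values it happens to take.

Exhaustive search, as used in CART (Breiman, Friedman, Olshen and Stone (1984)), fails this test because it favors variables with many splits. Loh and Shih (1997) measured the effect and proposed QUEST, which chooses the variable by significance tests before looking for a split. Their standard is that predictors unrelated to the class should be selected equally often. The same standard guides Kim and Loh (2001) and Hothorn, Hornik and Zeileis (2006). Corresponding corrections for variable importance are given by Zhou and Hooker (2021) and Li and Melikechi (2026).

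The variables that matter to the reader of a tree are, however, the informative ones. Louppe (2014, Section 7.2.3) shows by example that two equally informative variables can also be treated unequally. We therefore distinguish three types of ties.

- *Type 0.* Both predictors are noise, that is, each has the same distribution in the two classes.
- *Type 1.* The predictors are categorical and differ only by subdivision. Their class distributions agree, up to relabeling, once empty categories are deleted and categories with equal likelihood ratios are merged.
- *Type 2.* The best splits on the two predictors give the same population decrease in impurity.

Predictors in a type 1 tie carry the same information by any criterion, although one may afford many more splits. A type 2 tie is a tie in the criterion that exhaustive search tries to maximize.

An example shows what can go wrong beyond type 0. Let the two classes be equally likely, and let impurity be the misclassification rate. Let $X_1=(V,W)$, where $V,W,X_2,\ldots,X_K$ are bits that are independent within each class. Suppose that $W$ equals the class label with probability $1/2+y$, and that each other bit does so with probability $1/2+x$. If $0\le y\le x$, all $K$ predictors are in a type 2 tie. A rule that respects these ties exactly must select $X_1$ with probability $1/K$ on this triangle. The probability is a polynomial in $(x,y)$, so it is also $1/K$ at $(0,1/2)$. Whatever the sample size, the rule selects a perfect predictor no more often than a coin toss.

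This argument goes back to Lehmann (1952). Related results on tests and estimators are in Dümbgen (1995), Hirano and Porter (2012) and McCormack (2025). The example leaves open the cost of a small bias, which is all that QUEST aims for.

We determine that cost up to logarithmic factors, at a single node with two equally likely classes. Let $\eta$ be the permitted difference between selection probabilities, and put $r=\min(K,\eta^{-1/2})$. For the misclassification criterion with sufficiently many categories, the worst-case sample size is (i) unchanged by type 0 ties, (ii) multiplied by $r$ for type 1 ties, and (iii) multiplied by $r^2$ for type 2 ties. Statement (i) is an elementary benchmark. To our knowledge (ii) and (iii) are new.

The closest earlier result is that of Joseph, Kearns, Morgenstern and Roth (2016), who show that a fair bandit algorithm needs about $K^2$ observations per arm. We adapt their ladder of alternatives and their chaining of confidence intervals. Their constraint applies to the selection probabilities *given the data*. Ours applies only to the unconditional probabilities and is much weaker. Indeed, for independent Bernoulli samples of equal size, choosing the largest mean satisfies ours exactly. The cost found here has a different source, namely the multiplicity of splits.

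Section 2 states the results and Section 3 gives the selection rules. Section 4 prepares the lower bounds, which are proved for categorical variables in Section 5 and for ordered or three-valued variables in Section 6.

We use the following notation. There are $K\ge2$ predictors and two classes with prior probabilities $1/2$. The learning sample has $n$ independent cases from each class. An *impurity function* $i$ is continuous and concave on $[0,1]$ and symmetric about $1/2$, with $i(0)=0$ and unique maximum $i(1/2)=1/2$. A split that sends fractions $a$ and $b$ of the two classes to the left has gain

$$g(a,b)=\frac12-\frac{a+b}{2}\,i\Big(\frac{a}{a+b}\Big)-\frac{2-a-b}{2}\,i\Big(\frac{1-a}{2-a-b}\Big).$$

The function $g$ is convex, and vanishes exactly when $a=b$. The misclassification rate $i(p)=\min(p,1-p)$ and the Gini index $i(p)=2p(1-p)$ give, respectively,

$$g=\frac{|a-b|}{2},\qquad g=\frac{(a-b)^2}{4(a+b)}+\frac{(a-b)^2}{4(2-a-b)}. \tag{1}$$

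Let $G_k$ be the supremum of the gain over splits on $X_k$. These have the form $X_k\le x$ for an ordered variable and $X_k\in A$ for a categorical one. The probabilities of category $l$ in the two classes are written $(a_l,b_l)$. The letters $c$ and $C$ denote positive constants that depend at most on $i$ and may change from line to line.

## 2. Bias and Regret

A *rule* is any procedure, possibly randomized, that selects a predictor from the learning sample. Let $p_k$ be the probability that it selects $X_k$. Its *regret* is

$$\max_kG_k-\sum_kp_kG_k .$$

Its *type $d$ bias* is the supremum of $|p_j-p_k|$ over all distributions and all pairs $(j,k)$ in a type $d$ tie. Let $R_d$ be the infimum, over rules with type $d$ bias at most $\eta$, of the worst-case regret. Throughout,

$$0<\eta\le1/18,\qquad r=\min(K,\eta^{-1/2}).$$

For categorical predictors, each type of tie implies the next. This is clear for type 0. For type 1, convexity of $g$ shows that some best split keeps categories with equal likelihood ratios together. Hence $R_0\le R_1\le R_2$.

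**Theorem 1.** *Let the predictors be categorical with at most $M\ge3$ values, and let $i$ be the misclassification rate. If $M\ge r\log(K/\eta)$, then for $d=0,1,2$,*

$$\frac{c}{(\log M)^2}\min\Big\{1,\sqrt{\frac{r^dM}{n}}\Big\}\le R_d\le C\min\Big\{1,\sqrt{\frac{r^dM}{n}}\Big\}.$$

*The lower bounds require only $M\ge r$.*

Table 1 expresses the theorem in terms of sample size.

Table 1. Sample size necessary and sufficient for regret $\delta$, under the assumptions of Theorem 1 and for $\delta<c/(\log M)^2$. Entries are correct to within a factor of order $(\log M)^4$.

| Ties respected | $\eta\ge K^{-2}$ | $\eta\le K^{-2}$ |
|---|---|---|
| Noise | $M/\delta^2$ | $M/\delta^2$ |
| Subdivision | $M/(\eta^{1/2}\delta^2)$ | $KM/\delta^2$ |
| Equal gain | $M/(\eta\delta^2)$ | $K^2M/\delta^2$ |

The factor $r$ is not peculiar to the misclassification rate.

**Theorem 2.** *Let the predictors be categorical with at most $M\ge3$ values. For every impurity function, if $r\le M\le n$, then*

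$$R_1\ge c\min\Big\{1,\frac{rM}{n(\log M)^3}\Big\}.$$

*For the Gini index, if $M\ge r\log(K/\eta)$ and $0<\delta<1$, then $R_1\le\delta$ whenever $n\ge CrM\delta^{-2}\log(2/\delta)$.*

The factor $r^2$ does not require many categories.

**Theorem 3.** *Let the predictors be ordered, or let them be categorical with at most three values. For every impurity function,*

$$R_2\ge c\min\Big\{1,\frac{r}{\sqrt n\,(\log 2r)^{3/2}}\Big\}.$$

*For the Gini index and the misclassification rate,*

$$R_2\le C\sqrt{\frac{r^2\log(1/\eta)+\log K}{n}}.$$

*For these two criteria, if also $\eta\le K^{-3}$, then $R_2$ is of exact order $\min\{1,K\sqrt{\log(1/\eta)/n}\}$.*

The upper bounds allow arbitrary dependence among the predictors. The lower bounds hold even if bias and regret are evaluated only on predictors that are independent within each class.

## 3. Variable Selection

Uniform random selection has no bias and has regret at most $1/2$. It therefore suffices to prove each upper bound when that bound is small.

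### 3.1. A chained rule

Suppose that each predictor has a score $S_k$, and that tied predictors usually have scores within $\Delta$ of each other. A cutoff placed in a gap wider than $\Delta$ then rarely separates a tie. If there is no such gap near the top, many predictors must lie near the top, and each of them receives only a small probability. The following rule uses both facts. Its random cutoff is a device familiar from Impagliazzo, Lei, Pitassi and Sorrell (2022).

**Algorithm 1. Chained selection**

*Let $\Delta>0$ and a positive integer $q$ be given.*

1. *Sort the scores as $S_{(1)}\ge\cdots\ge S_{(K)}$. The leading group is the longest initial segment in which consecutive scores differ by at most $\Delta$.*
2. *Draw $\theta$ uniformly from $[S_{(1)}-2q\Delta,\ S_{(1)}-q\Delta]$.*
3. *Call a predictor eligible if it is in the leading group and its score is at least $\theta$. Select an eligible predictor uniformly at random.*

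**Lemma 1.** *Suppose that for every distribution there are numbers $H_k$ with $|H_k-G_k|\le\varepsilon_0$ and*

$$P\{|S_k-H_k|>\varepsilon_1+C_0\sqrt{t/n}\}\le2e^{-t},\qquad t>0.$$

*Take $\Delta=2\varepsilon_1+2C_0\sqrt{\log(8/\eta)/n}$ and $q=\min(K,\lceil\sqrt{2/\eta}\,\rceil)$. Then $p_j\le p_k+\eta$ whenever $H_j\le H_k$. With $C$ depending on $C_0$, the regret is at most*

$$2\varepsilon_0+Cr\varepsilon_1+C\sqrt{\{r^2\log(1/\eta)+\log K\}/n}. \tag{2}$$

**Proof.** Let $H_j\le H_k$. With probability at least $1-\eta/2$ we have $S_k\ge S_j-\Delta$. Fix such a sample. If $j$ is in the leading group, so is $k$. Thus $j$ can be eligible without $k$ only if $S_k<\theta\le S_j$, which has probability at most $1/q$.

Suppose this happens and $m$ predictors are eligible. The leading group then has more than $m$ members, so

$$S_{(1)}-m\Delta\le S_{(m+1)}<\theta\le S_{(1)}-q\Delta .$$

Hence $m>q$. This is impossible if $q=K$. Otherwise, the conditional probability of selecting $j$ exceeds that of selecting $k$ by at most $q^{-2}\le\eta/2$. The first claim follows.

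The selected score is at least $S_{(1)}-2q\Delta$. The regret is therefore at most $2\varepsilon_0+2q\Delta+2E\max_k|S_k-H_k|$. A union bound shows that the expectation is at most $\varepsilon_1+C\sqrt{(\log K)/n}$. Since $q\le2r$, this gives (2). ∎

### 3.2. Equal gains

Both functions in (1) have partial derivatives bounded by $3/2$. Let $Z_k$ be the largest difference between the sample and population gains of a split on $X_k$. Then

$$Z_k\le\tfrac32\big(\sup|\hat a-a|+\sup|\hat b-b|\big),$$

where the suprema are over splits. For a categorical variable, each supremum is a total variation distance and has mean at most $\sqrt{M/n}$ by the Cauchy–Schwarz inequality. For an ordered variable its mean is at most $C/\sqrt n$ by the Dvoretzky–Kiefer–Wolfowitz inequality. Changing one case changes a supremum by at most $1/n$. McDiarmid's inequality gives

$$P\{Z_k>C\sqrt{M/n}+C\sqrt{t/n}\}\le2e^{-t}, \tag{3}$$

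with $M$ replaced by 1 in the ordered case.

Apply Lemma 1 with $H_k=G_k$, taking $S_k$ to be the gain found by exhaustive search. This proves the upper bounds on $R_2$ in Theorems 1 and 3. The rule has the further property that a worse predictor is never favored over a better one by more than $\eta$.

### 3.3. Subdivided categories

For type 1 ties we may replace $G_k$ by any nearby quantity that is unchanged by subdivision. A smooth one can be estimated with less bias. For $0<\tau\le1$ and $\lambda\in[-1,1]^2$, define

$$F_\lambda=\sum_l\|v_l\|,\qquad v_l=\big(\lambda_1a_l+\lambda_2b_l,\ \tau(a_l+b_l)\big),$$

where the norm is Euclidean. By homogeneity, $F_\lambda$ is unchanged by subdivision. It is within $2\tau$ of $\sum_l|\lambda_1a_l+\lambda_2b_l|$.

Let $\hat F_\lambda$ and $\hat v_l$ be the sample versions. For a nonempty category, Jensen's inequality gives

$$0\le E\|\hat v_l\|-\|v_l\|\le\frac{E\|\hat v_l-v_l\|^2}{2\|v_l\|}\le\frac{2(a_l+b_l)/n}{2\tau(a_l+b_l)}=\frac1{\tau n}.$$

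Changing one case changes $\hat F_\lambda$ by at most $3/n$. Therefore

$$P\{|\hat F_\lambda-F_\lambda|>M/(\tau n)+C\sqrt{t/n}\}\le2e^{-t}. \tag{4}$$

For the misclassification rate, $G=\frac14\sum_l|a_l-b_l|$. Apply Lemma 1 with $H=F_{(1,-1)}/4$ and its sample version. The type 1 bias is at most $\eta$. Since $M\ge r\log(K/\eta)$, the regret is at most

$$C\{\tau+rM/(\tau n)+\sqrt{rM/n}\}.$$

The choice $\tau=\sqrt{rM/n}$ proves the upper bound on $R_1$ in Theorem 1.

For the Gini index, a subnode with class fractions $(a,b)$ has weighted impurity $ab/(a+b)=\min_{0\le u\le1}\{a(1-u)^2+bu^2\}$. Fix the values $u,v$ for the two subnodes and send each category to the cheaper one. This yields

$$G=\max_{u,v\in[0,1]}\Big\{u(1-u)+v(1-v)-\frac12+\frac12\sum_l|\lambda_1a_l+\lambda_2b_l|\Big\},$$

where $\lambda_1=(1-u)^2-(1-v)^2$ and $\lambda_2=u^2-v^2$. Define $H$ by replacing the sum with $F_\lambda$ and restricting $(u,v)$ to a grid of mesh $\tau$. By (4) and a union bound over the grid, Lemma 1 applies with

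$$\varepsilon_0=C\tau,\qquad\varepsilon_1=M/(\tau n)+C\sqrt{\log(2/\tau)/n}.$$

Taking $\tau=c\delta$ in (2) proves the upper bound in Theorem 2.

### 3.4. Noise variables

Sample splitting suffices for the benchmark $R_0$. Apply exhaustive search to half the sample, obtaining a variable $\hat k$ and a split with population fractions $(a,b)$. Pair the remaining $n'=\lfloor n/2\rfloor$ cases of one class with those of the other. Test $a=b$ by the two-sided sign test, randomized to have size exactly $1/K$. Select $\hat k$ if the test rejects, and otherwise select uniformly among the other variables.

Condition on the first half. If $\hat k$ is noise, every variable has probability $1/K$. If it is not, all the other variables have a common probability. The type 0 bias is therefore zero.

By (3), the mean of $\max_kG_k-g(a,b)$ is at most $C\sqrt{(M+\log K)/n}$. Acceptance causes a further loss of at most $|a-b|/2$. By Hoeffding's inequality the test accepts only if $|\hat a-\hat b|\le\sqrt{2\log(2K)/n'}$, so this further loss has mean at most $C\sqrt{(\log K)/n}$. This proves the upper bound on $R_0$.

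## 4. Ladders and Hidden Ties

From now on the predictors are independent within each class. Put

$$L=\big\lfloor\min\{K/2,(18\eta)^{-1/2}\}\big\rfloor .$$

Then $L\ge1$, $r/9\le L\le r$ and $\eta\le1/(18L^2)$. We sometimes choose the distribution at random, in a way that leaves the gains fixed. In that case $p_k$ denotes the averaged selection probability. A lower bound on averaged regret is also one on worst-case regret.

**Lemma 2.** *Suppose that $G_k=\gamma_{\lfloor k/2\rfloor}$ for $k\le2L$, where $\gamma_j-\gamma_{j-1}\ge h$ for each $j$, and that all other predictors are noise. If*

$$|p_k-p_{k-1}|\le1/(2L^2),\qquad2\le k\le2L, \tag{5}$$

*then the regret is at least $Lh/8$.*

**Proof.** For $k\le L$, (5) gives $p_{k+L}\le p_k+1/(2L)$. Summing shows that $X_{L+1},\ldots,X_{2L}$ have total probability at most $3/4$. Every other predictor has gain at most $\gamma_L-Lh/2$. ∎

In each ladder below, $X_{2j}$ is exactly tied with $X_{2j+1}$, which gives (5) for odd $k$. For even $k$ we show that the rule must also treat $X_{2j}$ nearly as if it were tied with the worse predictor $X_{2j-1}$.

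Let $\phi$ be a statistic with $|\phi|\le1$. Fix the distributions of all predictors but one, and let that one have class probability vectors $\boldsymbol a,\boldsymbol b$. Summing over its $2n$ observed values expresses $E\phi$ as a polynomial $U(\boldsymbol a,\boldsymbol b)$. For all complex arguments,

$$|U(\boldsymbol a,\boldsymbol b)|\le\|\boldsymbol a\|_1^n\,\|\boldsymbol b\|_1^n. \tag{6}$$

For $a>0$ and complex $\xi$, the inequality $2a|a+\xi|\le a^2+|a+\xi|^2$ gives $|a+\xi|\le a+\operatorname{Re}\xi+|\xi|^2/(2a)$. Hence, if $\boldsymbol a,\boldsymbol b$ are probability vectors and the real vectors $\boldsymbol\alpha,\boldsymbol\beta$ each sum to zero,

$$|U(\boldsymbol a+z\boldsymbol\alpha,\boldsymbol b+z\boldsymbol\beta)|\le\exp\Big\{\frac{n|z|^2}{2}\sum_l\Big(\frac{\alpha_l^2}{a_l}+\frac{\beta_l^2}{b_l}\Big)\Big\}, \tag{7}$$

where the sum is over the perturbed categories.

The next lemma is a form of moment matching (Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Wu and Yang (2019)). The usual independent priors on the categories would give only approximate ties, about which a bound on bias says nothing. We use fixed lists in random order instead.

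**Lemma 3.** *Take two equally long lists of points $(\alpha,\beta)$, indexed by $\sigma=0,1$. Suppose that their power sums $\sum\alpha^\mu\beta^\nu$ agree whenever $\mu+\nu<B$. Assign list $\sigma$ in uniformly random order to a fixed set of categories, with zeros elsewhere, and put $f_\sigma(z)=E\,U(\boldsymbol a+z\boldsymbol\alpha,\boldsymbol b+z\boldsymbol\beta)$. If both $|f_\sigma|$ are at most $e^B$ on $|z|=e^2$, then*

$$|f_0(1)-f_1(1)|\le2e^{-B}.$$

**Proof.** The coefficient of $z^m$ in $f_\sigma$ is a linear combination of monomials of degree $m$, each summed over distinct members of the list. By inclusion and exclusion, such a sum is a polynomial in the power sums of degree at most $m$. Thus $z^B$ divides $f_0-f_1$. Apply the maximum principle to $(f_0-f_1)/z^B$ on $|z|\le e^2$. ∎

## 5. Categorical Variables

Assume $r\le M$. Let $B$ be the smallest even integer not less than $\log(8ML^2)$. Then

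$$4\le B\le C\log M,\qquad 2Me^{-B}\le\frac1{4L^2},\qquad \eta+2Me^{-B}\le\frac1{2L^2}. \tag{8}$$

We repeatedly use the fact that a convex function $\psi$ with $\psi(0)=0$ satisfies

$$\psi(y)-\psi(x)\ge(y-x)\psi(x_0)/x_0,\qquad y\ge x\ge x_0>0. \tag{9}$$

If $M<6B$, then $M$ and $r$ are bounded by an absolute constant. The lower bounds in Theorems 1 and 2 then follow from the two-point bound $cn^{-1/2}$, which holds for every rule. To obtain it, take two binary predictors with $(a,b)=(1/2+x,1/2-x)$, where $x=1/4$ for one and $x=1/4+cn^{-1/2}$ for the other. Let the rest be noise. For small $c$, exchanging the two changes the law of the sample by at most $1/2$ in total variation, while (9) bounds the difference of their gains from below. We may therefore assume $M\ge6B$.

### 5.1. Tilted categories

This subsection proves the lower bounds in Theorem 1. Say that a category has *weight* $w$ and *tilt* $s$ if its class probabilities are $w(1+s)$ and $w(1-s)$. It contributes $w|s|/2$ to the gain. Categories with equal tilts have equal likelihood ratios.

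For $\sigma=0,1$, define

$$s_l^{(\sigma)}=\sin\{(2l+\sigma)\pi/B\},\qquad l=0,\ldots,B-1.$$

Interlaced Chebyshev points are put to a similar use by Kong and Valiant (2017). The average of a trigonometric polynomial of degree less than $B$ over $B$ equally spaced angles is its constant term. The two lists therefore have equal power sums of every degree less than $B$. In particular, each has sum $0$ and sum of squares $B/2$. Their sums of absolute values are $2\cot(\pi/B)$ and $2/\sin(\pi/B)$, respectively, which differ by $2\tan\{\pi/(2B)\}$.

Fix $0<\rho\le1$. A *$\sigma$-block of weight $v$* consists of $B$ categories of weight $v/B$, with tilts $\rho s_l^{(\sigma)}$ in random order. Different blocks are ordered independently. A block has probability $v$ in each class. Switching it from $\sigma=1$ to $\sigma=0$ lowers the gain by exactly $v\rho\kappa$, where

$$\kappa=B^{-1}\tan\{\pi/(2B)\},\qquad B^{-2}\le\kappa\le1/4.$$

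Apply (7) at the point where the tilts of this block are zero, holding everything else fixed. The sum in the exponent is $v\rho^2$. Since $e^4/2<30$, Lemma 3 shows that

$$\text{if } nv\rho^2\le B/30,\text{ then switching the block changes }E\phi\text{ by at most }2e^{-B}. \tag{10}$$

Put $Q=\lfloor M/B\rfloor-2$, so that $QB\ge M/2$.

*Type 0 ties.* Take $\rho=\min\{1,\sqrt{QB/(30n)}\}$. Let $X_1$ consist of $Q$ 1-blocks and $X_2$ of $Q$ 0-blocks, all of weight $1/Q$, and let the rest be noise. By (8) and (10), switching all $2Q$ blocks changes $p_1$ by at most $1/2$. In one of the two configurations, the better predictor is thus missed with probability at least $1/4$. Every rule therefore has worst-case regret at least $\rho/(4B^2)$.

*Type 1 ties.* Take $\rho=\min\{1,\sqrt{LQB/(30n)}\}$. For $j=1,\ldots,L$, construct two predictors as follows, omitting blocks of weight zero.

1. $X_{2j-1}$ has a 1-block of weight $(j-1)/L$ and a 0-block of weight $1-(j-1)/L$.
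2. $X_{2j}$ has a 1-block of weight $(j-1)/L$, a 0-block of weight $1-j/L$, and $Q$ small 1-blocks of weight $1/(LQ)$ each.

Each predictor has at most $(Q+2)B\le M$ categories. The predictors $X_{2j}$ and $X_{2j+1}$ give the same total weight to every tilt, so they are in a type 1 tie. If the $Q$ small blocks of $X_{2j}$ are switched, it is instead in a type 1 tie with $X_{2j-1}$.

Let $\phi$ be the indicator of selecting $X_{2j}$ minus that of selecting $X_{2j-1}$. After the switch, $|E\phi|\le\eta$. Applying (10) to one small block at a time shows that, before the switch,

$$|p_{2j}-p_{2j-1}|\le\eta+2Qe^{-B}\le1/(2L^2). \tag{11}$$

This holds for every $j$ in the same unswitched configuration. Lemma 2 applies with $h=\rho\kappa/L$ and gives

$$R_1\ge\frac{\rho}{8B^2}\ge\frac{c}{B^2}\min\{1,\sqrt{rM/n}\}.$$

*Type 2 ties.* Now only the gains have to agree, so the small blocks can carry half the probability at every step. Take

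$$\rho=\min\{1/(2L),\sqrt{QB/(15n)}\},\qquad h=\rho\kappa/2,\qquad\gamma_j=1/8+jh.$$

Then $\gamma_L\le3/16$. Let $X_{2j-1}$ have two categories of weight $1/2$ and tilts $\pm2\gamma_{j-1}$. Let $X_{2j}$ have $Q$ 1-blocks of weight $1/(2Q)$, together with two categories of weight $1/4$ and tilts $\pm t_j$. The blocks contribute at most $1/8$ to the gain, and the last two categories contribute $t_j/4$. We can therefore choose $t_j\in[0,1]$ so that $G_{2j}=\gamma_j$.

Switching the $Q$ blocks lowers this gain to $\gamma_{j-1}=G_{2j-1}$. The condition in (10) holds, so (11) follows as before. Lemma 2 gives

$$R_2\ge\frac{L\rho}{16B^2}\ge\frac{c}{B^2}\min\{1,r\sqrt{M/n}\}.$$

This completes the proof of Theorem 1. ∎

### 5.2. Pure and neutral categories

To treat every impurity function, we use predictors whose categories either reveal the class or say nothing about it. The construction needs two lists that differ in their sums but agree in their next $B-1$ power sums.

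**Lemma 4.** *Let $\zeta=1/(3B^2)$. There are $y,\tilde y\in(0,1)^B$ such that*

$$\sum_l\tilde y_l-\sum_ly_l=\zeta,\qquad\sum_l\tilde y_l^{\,m}=\sum_ly_l^m,\quad m=2,\ldots,B.$$

**Proof.** Let $f(x)=T_B(2x-1)$, where $T_B$ is the Chebyshev polynomial, and let $y$ list its roots. For a polynomial $p$ of degree at most $B$, put $\mathcal Ap(x)=\{p(x)-p(0)\}/x$. In the supremum norm on $[0,1]$, the mean value theorem and Markov's inequality (Rivlin (1990)) give

$$\|\mathcal Ap\|\le\|p'\|\le2B^2\|p\|.$$

Define $\tilde f=\sum_{m\ge0}(-\zeta)^m\mathcal A^mf/m!$. It has the same leading term as $f$, and $\|\tilde f-f\|\le e^{2/3}-1<1$. Since $f$ alternates between $1$ and $-1$ at $B+1$ points of $[0,1]$, the polynomial $\tilde f$ has $B$ roots $\tilde y_l$ in $(0,1)$.

Now $\mathcal A^mf$ is the polynomial part of $x^{-m}f(x)$. Hence $\tilde f(x)=f(x)e^{-\zeta/x}+O(1/x)$ as $x\to\infty$, and

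$$-\sum_{m\ge1}\frac{\sum_l(\tilde y_l^{\,m}-y_l^m)}{mx^m}=\log\frac{\tilde f(x)}{f(x)}=-\frac\zeta x+O(x^{-B-1}).$$

Comparing coefficients proves the lemma. ∎

Call a category *pure* if it occurs in only one class, and *neutral* if its two class probabilities are equal. Suppose that a predictor has only such categories, and that the pure ones have probability $x$ in each class. Merging reduces it to the three categories

$$(x,0),\qquad(0,x),\qquad(1-x,1-x). \tag{12}$$

Its gain is $g(x,0)$, and any two such predictors with the same $x$ are in a type 1 tie.

Now put

$$Q=\Big\lfloor\frac{M-3}{3B}\Big\rfloor\ge\frac M{12B},\qquad w=\min\Big\{\frac1{30n},\frac1{4LQ\zeta}\Big\},\qquad h=Qw\zeta .$$

In this subsection a *0-block* consists of the $3B$ categories

$$(wy_l,0),\qquad(0,wy_l),\qquad(w\tilde y_l,w\tilde y_l),\qquad l=1,\ldots,B,$$

in random order. A *1-block* is the same with $y$ and $\tilde y$ exchanged. The two blocks have the same total probability in each class, and the pure probability of a 1-block is larger by $w\zeta$.

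Their power sums $\sum\alpha^\mu\beta^\nu$ agree for $\mu+\nu\le B$. If $\mu,\nu\ge1$, only neutral categories contribute and Lemma 4 applies. If one exponent is zero, the sum is symmetric in $y$ and $\tilde y$.

Apply Lemma 3 at the point where the probabilities of the block are zero. By (6), on $|z|=e^2$,

$$|f_\sigma(z)|\le(1+2Bwe^2)^{2n}\le\exp(4e^2nwB)\le e^B.$$

Switching one block therefore changes $E\phi$ by at most $2e^{-B}$.

Let $x_j=1/4+jh$, so that $x_L\le1/2$. Take $X_{2j-1}$ to be (12) with $x=x_{j-1}$. Let $X_{2j}$ have $Q$ 1-blocks and three further categories that bring its pure probability to $x_j$ and its neutral probability to $1-x_j$. This is possible because $n\ge M$ implies $QBw\le1/4$.

Then $X_{2j}$ is in a type 1 tie with $X_{2j+1}$, and switching its blocks puts it in a type 1 tie with $X_{2j-1}$. Thus (11) holds again. By (9), successive gains differ by at least $4g(1/4,0)h$. Lemma 2 yields

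$$R_1\ge cLh\ge c\min\{1,rM/(nB^3)\},$$

which completes the proof of Theorem 2. ∎

## 6. Ordered and Three-Valued Variables

With three values there is no room for blocks. We use instead a quantitative form of the example in Section 1, based on polynomial extrapolation (see Demanet and Townsend (2019)).

For $x,y\in[0,1/4]$, let $W(x,y)$ be a predictor on $\{1,2,3\}$ with class probability vectors

$$\big(\tfrac13\pm x,\ \ \tfrac13\pm(y-x),\ \ \tfrac13\mp y\big).$$

Put $\psi(x)=g(1/3+x,1/3-x)$. This function is even and convex, and it is positive except at zero. The splits that isolate the values 1, 2 and 3 have gains $\psi(x)$, $\psi(y-x)$ and $\psi(y)$. Whether the predictor is ordered or categorical, its gain is therefore $\psi(\max(x,y))$.

Let $0<h\le1/(8L)$ and $x_j=1/8+jh$. Let $X_{2j-1}$ be binary with $(a,b)=(1/3+x_{j-1},1/3-x_{j-1})$, and let $X_{2j}$ be distributed as $W(x_{j-1},x_j)$. By (9), the gains form a ladder with steps at least $ch$. It remains to verify (5) for even $k$.

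Fix $j$. Let $u(z)$ be the value of $p_{2j}-p_{2j-1}$ when $X_{2j}$ is replaced by $W(x_{j-1},x_{j-1}+z)$. For $-1/8\le z\le0$ the two predictors have equal gains, so $|u(z)|\le\eta$. Four cell probabilities depend on $z$, and each is at least $1/12$ at $z=0$. Thus (7) gives $|u(z)|\le\exp(24n|z|^2)$ for complex $z$.

Choose $\eta'\in[\eta,1/18]$ and put

$$D=\lceil\log(1/\eta')\rceil,\qquad\rho=\min\{1/8,\ \sqrt{D/n}/37\}.$$

Then $|u|\le e^D$ on $|z|=e^2\rho$. By Cauchy's estimates, the Taylor polynomial of degree $D$ differs from $u$ on $|z|\le\rho$ by at most $\sum_{m>D}e^{D-2m}\le\eta'$. In particular, it is bounded by $2\eta'$ on $[-\rho,0]$.

A real polynomial of degree at most $D$ that is bounded by 1 on $[-\rho,0]$ has modulus at most $T_D(1+2h/\rho)$ at $h>0$ (Rivlin (1990)). Since $T_D(1+2s)\le\exp(2D\sqrt s)$ for $s\ge0$, we obtain

$$|u(h)|\le3\eta'\exp\big(2D\sqrt{h/\rho}\big),\qquad0<h\le\rho. \tag{13}$$

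First take $\eta'=1/(18L^2)$ and $h=\min\{\rho/(4D^2),1/(8L)\}$. Then (13) gives $|u(h)|\le3e\eta'<1/(2L^2)$. Since $D\le C\log2L$ and $L/D^2\ge c$, Lemma 2 yields

$$R_2\ge cLh\ge c\min\{1,\ Ln^{-1/2}D^{-3/2}\}.$$

This is the first claim of Theorem 3.

If $\eta\le K^{-3}$, take instead $\eta'=\eta$ and $h=\min\{\rho/576,1/(8L)\}$. Since $D\le2\log(1/\eta)$ and $\eta\le1/18$, (13) gives

$$|u(h)|\le3\eta^{5/6}\le2\eta^{2/3}\le2/K^2\le1/(2L^2).$$

Here $r=K$, so Lemma 2 yields $R_2\ge c\min\{1,K\sqrt{\log(1/\eta)/n}\}$. This matches the bound from Section 3.2 and completes the proof of Theorem 3. ∎

The third value is essential. Suppose that the predictors are binary and independent within each class, and use the misclassification rate. For each predictor and each $m\le n$, toss a separate coin to choose the $m$th case of one of the two classes. Count how often the predictor agrees with the class label. The counts are independent binomials with success probabilities $1/2\pm G_k$. Selecting the count farthest from $n/2$, with ties broken at random, has zero type 2 bias and regret at most $C\sqrt{(\log K)/n}$.

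## 7. Conclusion

Loh and Shih asked that noise variables be treated alike. In the setting of Theorem 1 this costs at most logarithmic factors. Extending the requirement to predictors that differ only by subdivision multiplies the sample size by $\min(K,\eta^{-1/2})$, and extending it to all equal gains multiplies it by $\min(K^2,1/\eta)$, again up to logarithms. These limits apply to every rule, however much computation it uses.

Theorem 1 also shows that more data do not remove the bias of an efficient rule. Suppose that $n\ge M^2$ and that a rule has misclassification regret at most $A\sqrt{M/n}$ for all distributions. If $\min(K,M)$ exceeds a sufficiently large multiple of $(\log M)^4$, its type 1 bias is at least a multiple of $(\log M)^{-8}$. Both multiples depend only on $A$.

Several questions remain. The logarithmic gaps are not closed, and the cost of type 1 ties is not determined when $M$ is much smaller than $r$. The results are worst-case bounds for one node and two equally likely classes, and the rules that attain them are randomized. We have not studied how the cost accumulates over the nodes of a tree.
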